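\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{\textbf{A Short Proof of the Central Limit Theorem\\ for Clustered Samples}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Hansen and Lee (2019) for independent clusters with unequal, unbounded sizes and arbitrary internal dependence. The proof covers the weakest form of their conditions. It obtains the Lindeberg condition in one display, by applying the triangle inequality to the amount by which a cluster sum exceeds a threshold. One characteristic function calculation then gives asymptotic normality and consistency of the cluster-robust variance estimator together. Their weak law of large numbers and their studentized limit theorems are also recovered.
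\end{abstract}

\section{Introduction}

Cluster-robust inference rests on a normal approximation for sums of observations which are independent across groups and dependent in an unknown way within them. Hansen and Lee (2019, Theorem 2), henceforth HL, justify this approximation for groups of unequal and growing size, with as few as two moments and with no assumed rate of convergence. This paper gives a simpler proof of their theorem at full strength.

Cluster sums are independent, so the problem is to verify the Lindeberg condition for them when the moment assumption concerns only individual observations. HL do so in two stages. They first prove that uniform integrability passes from observations to cluster averages. That argument, adapted from Etemadi (2006), truncates the average at $B$ and the observations at $\sqrt{B}$, splits the expectation accordingly, and applies Markov's inequality. They then truncate the Lindeberg sum, choosing a tolerance, a truncation level and a sample size in turn.

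The two truncation levels are needed because the tail function $x1(x>b)$ behaves badly under addition. The excess $(x-b)_{+}=\max(x-b,0)$ behaves well:
\begin{equation}
\Big(\Big\Vert \sum_{j=1}^{m}x_{j}\Big\Vert -b\Big)_{+}\leq\sum_{j=1}^{m}\Big(\Vert x_{j}\Vert-\frac{b}{m}\Big)_{+}. \label{idea}
\end{equation}
Each term on the right involves one observation, so the dependence within a cluster disappears once we take $L^{r}$ norms. This bounds the Lindeberg sum explicitly by a tail moment of a single observation, and the theorem follows. We need no transfer of uniform integrability, no splitting of expectations, and no auxiliary truncation level.

Variance estimation, for which HL use a further truncation and a second moment calculation, also becomes simpler. We write out the textbook proof of the Lindeberg--Feller theorem with a quadratic term added to the exponent. The same lines then prove that the variance estimator is consistent. They also make the paper self-contained: beyond elementary inequalities and Slutsky's theorem, we need only L\'{e}vy's continuity theorem.

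Asymptotic theory for many clusters goes back to White (1984). C. Hansen (2007) treats clusters of equal size. Carter, Schnepel and Steigerwald (2017) and Djogbenou, MacKinnon and Nielsen (2019) allow unequal sizes in regression, the latter under stronger moment and size conditions than HL. Yap (2024) uses Stein's method to reach two-way clustering. His argument requires bounded fourth moments together with the $r=2$ case of Assumption \ref{A2} below, so it does not recover the full one-way theorem. Recent papers such as Tsyawo (2026) and Zhao, Ding and Li (2026) take that theorem from HL. The proof in HL is the simplest earlier proof of the full statement that we know.

The tools used here are classical, and our contribution is their use to shorten the argument. Inequality (\ref{idea}) is the usual stop-loss bound for dependent sums; see Meilijson and N\'{a}das (1979). The description of uniform integrability by expected excesses is in Klenke (2014, Section 6.2). The connection between normal limits and sums of squares is due to Raikov (1938). The joint characteristic function of a sum and a sum of squares is a standard device for self-normalized sums; see Logan, Mallows, Rice and Shepp (1973) and Li, Liu, Shao, Shi and Xu (2026). We compare products as in Feller (1971, Chapter XV). Studentization by the symmetric square root was studied by Vu, Maller and Klass (1996).

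Section 2 describes the sampling model. Sections 3--5 state the weak law, the central limit theorem (CLT) and the results on variance estimation. Theorems 1--4 carry the same numbers as in HL, whose uniform laws, CLT for second moments and applications we do not revisit. All proofs are in the Appendix.

\section{Cluster Sampling}

The random vectors $X_{1},\ldots,X_{n}\in\mathbb{R}^{p}$ are divided into $G$ mutually independent clusters of nonrandom sizes $n_{1},\ldots,n_{G}$. The members of cluster $g$ are also written $X_{g1},\ldots,X_{gn_{g}}$, and their joint distribution is arbitrary. The dimension $p$ is fixed. The clusters and the distributions may change with $n$, in which case $\sup_{i}$ runs over $n$ as well. Limits are taken as $n\rightarrow\infty$ unless indicated otherwise. Set
\[
\overline{X}_{n}=\frac{1}{n}\sum_{i=1}^{n}X_{i},\qquad
\widetilde{X}_{g}=\sum_{j=1}^{n_{g}}X_{gj},\qquad
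S_{g}=\widetilde{X}_{g}-E\widetilde{X}_{g},\qquad
m_{n}=\max_{g\leq G}n_{g}.
\]
We write $\Vert\cdot\Vert$ for the Euclidean norm of a vector and the spectral norm of a matrix. Matrix roots are the symmetric positive semi-definite ones.

The moment condition in each theorem is uniform integrability of some order $r\geq1$:
\begin{equation}
\lim_{M\rightarrow\infty}\sup_{i}E\big(\Vert X_{i}\Vert^{r}1(\Vert X_{i}\Vert>M)\big)=0. \label{ui}
\end{equation}
We use it through the function
\[
\tau_{r}(M)=\sup_{i}E\big(\Vert X_{i}-EX_{i}\Vert-M\big)_{+}^{r},\qquad M\geq0.
\]
Under (\ref{ui}) the $r$th moments are bounded, so $\tau_{r}(0)$ and $c=\sup_{i}\Vert EX_{i}\Vert$ are finite. Since $(\Vert X_{i}-EX_{i}\Vert-c-M)_{+}\leq\Vert X_{i}\Vert1(\Vert X_{i}\Vert>M)$, condition (\ref{ui}) gives
\begin{equation}
\lim_{M\rightarrow\infty}\tau_{r}(M)=0. \label{tau}
\end{equation}

\section{Weak Law of Large Numbers}

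For consistency it is enough that the largest cluster holds a vanishing share of the sample.

\begin{assumption}
\label{A1} $m_{n}/n\rightarrow0$.
\end{assumption}

\begin{theorem}
\label{wlln} Under Assumption \ref{A1} and (\ref{ui}) with $r=1$, $\Vert\overline{X}_{n}-E\overline{X}_{n}\Vert$ tends to zero in mean, and hence in probability.
\end{theorem}

\section{Central Limit Theory}

Write
\[
\Omega_{n}=\operatorname{var}\big(\sqrt{n}\,\overline{X}_{n}\big)=\frac{1}{n}\sum_{g=1}^{G}E(S_{g}S_{g}^{\prime}),
\]
and let $\lambda_{n}$ be the smallest eigenvalue of $\Omega_{n}$.

\begin{assumption}
\label{A2} $\lambda_{n}>0$, and for constants $2\leq r<\infty$ and $C<\infty$,
\begin{equation}
\frac{\big(\sum_{g=1}^{G}n_{g}^{r}\big)^{2/r}}{n\lambda_{n}}\leq C,\qquad\frac{m_{n}^{2}}{n\lambda_{n}}\rightarrow0. \label{size}
\end{equation}
\end{assumption}

\begin{theorem}
\label{clt} (CLT) Let Assumption \ref{A2} and (\ref{ui}) hold with the same $r$. Then
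\[
\Omega_{n}^{-1/2}\sqrt{n}\big(\overline{X}_{n}-E\overline{X}_{n}\big)\xrightarrow{d}N(\mathbf{0},I_{p}).
\]
\end{theorem}

HL state their theorem under (\ref{ui}) and
\begin{equation}
\frac{\big(\sum_{g=1}^{G}n_{g}^{r}\big)^{2/r}}{n}\leq C,\qquad\frac{m_{n}^{2}}{n}\rightarrow0,\qquad\lambda_{n}\geq\lambda>0. \label{hl}
\end{equation}
These conditions imply (\ref{size}) with $C/\lambda$ in place of $C$. HL go on to remark that (\ref{size}), which is their (11)--(12), suffices. Theorem \ref{clt} therefore contains both versions of their result.

The delicate feature of the theorem is that the first ratio in (\ref{size}) need only be bounded. If it tended to zero for some $r>2$, Lyapunov's theorem would apply at once. That route misses the case $r=2$, and it misses boundary growth rates such as $n_{g}=n^{1/3}$ with $r=4$ and $\lambda_{n}$ bounded. The bound (\ref{main}) in the Appendix handles all of these cases alike.

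\section{Cluster-Robust Variance Matrix Estimation}

For observations with mean zero, the usual estimator of $\Omega_{n}$ is
\[
\widetilde{\Omega}_{n}=\frac{1}{n}\sum_{g=1}^{G}\widetilde{X}_{g}\widetilde{X}_{g}^{\prime}.
\]

\begin{theorem}
\label{cov} Let the conditions of Theorem \ref{clt} hold, with $EX_{i}=0$ for all $i$. Then
\[
\Omega_{n}^{-1/2}\widetilde{\Omega}_{n}\Omega_{n}^{-1/2}\xrightarrow{p}I_{p}\qquad\text{and}\qquad\widetilde{\Omega}_{n}^{-1/2}\sqrt{n}\,\overline{X}_{n}\xrightarrow{d}N(\mathbf{0},I_{p}).
\]
\end{theorem}

For an unknown common mean, HL use
\[
\widehat{\Omega}_{n}=\widetilde{\Omega}_{n}-\nu_{n}\overline{X}_{n}\overline{X}_{n}^{\prime},\qquad\nu_{n}=\frac{1}{n}\sum_{g=1}^{G}n_{g}^{2}.
\]

\begin{theorem}
\label{cov2} Let the conditions of Theorem \ref{clt} hold, with $EX_{i}=\mu$ for all $i$. Then
\[
\Omega_{n}^{-1/2}\widehat{\Omega}_{n}\Omega_{n}^{-1/2}\xrightarrow{p}I_{p}\qquad\text{and}\qquad\widehat{\Omega}_{n}^{-1/2}\sqrt{n}\big(\overline{X}_{n}-\mu\big)\xrightarrow{d}N(\mathbf{0},I_{p}).
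\]
\end{theorem}

In each theorem the first conclusion makes the estimator positive definite with probability tending to one. Off that event the studentized mean may be defined arbitrarily.

HL state these two results under (\ref{hl}). Our proofs need only (\ref{size}), and they repair two steps in the February 2019 arXiv version of HL. The first is a matrix identity, used for studentization, which holds only when $\Omega_{n}$ and $\widetilde{\Omega}_{n}$ commute.\footnote{Put $L=\widetilde{\Omega}_{n}^{-1/2}\Omega_{n}^{1/2}$ and $V=\Omega_{n}^{-1/2}\widetilde{\Omega}_{n}\Omega_{n}^{-1/2}$. The identity reads $L=\Omega_{n}^{-1/4}V^{-1/2}\Omega_{n}^{1/4}$. It implies $\tr(L^{2})=\tr(V^{-1})=\tr(L^{\prime}L)$, which forces $L=L^{\prime}$.} Lemma \ref{root} replaces it. The second is the invariance of $\widehat{\Omega}_{n}$ to $\mu$, which can fail when cluster sizes differ. We show that the terms involving $\mu$ are negligible.

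\section{Appendix}

The proof of Theorem \ref{clt} consists of Lemma \ref{excess} and display (\ref{main}), followed by the Lindeberg--Feller theorem for independent vectors. A reader who takes that theorem as known, as HL do, needs Lemmas \ref{joint} and \ref{root} only for Section 5.

\begin{lemma}
\label{excess} For every cluster $g$, every $r\geq1$ and every $b\geq0$,
\[
E\big(\Vert S_{g}\Vert-b\big)_{+}^{r}\leq n_{g}^{r}\,\tau_{r}(b/m_{n}).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{excess}:} The triangle inequality and $n_{g}\leq m_{n}$ give
\[
\big(\Vert S_{g}\Vert-b\big)_{+}\leq\sum_{j=1}^{n_{g}}\big(\Vert X_{gj}-EX_{gj}\Vert-b/m_{n}\big)_{+}.
\]
Each of the $n_{g}$ terms has $L^{r}$ norm at most $\tau_{r}(b/m_{n})^{1/r}$. Apply Minkowski's inequality.\qquad$\blacksquare$

\bigskip

The first conclusion of the next lemma is the Lindeberg--Feller theorem. The second is Raikov's companion result on sums of squares.

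\begin{lemma}
\label{joint} For each $n$ let $Z_{1},\ldots,Z_{G}\in\mathbb{R}^{p}$ be independent, with $EZ_{g}=0$ and $\sum_{g}E(Z_{g}Z_{g}^{\prime})=I_{p}$. Suppose that for every $\varepsilon>0$
\[
L_{n}(\varepsilon)=\sum_{g}E\big(\Vert Z_{g}\Vert^{2}1(\Vert Z_{g}\Vert>\varepsilon)\big)\rightarrow0.
\]
Then $\sum_{g}Z_{g}\xrightarrow{d}N(\mathbf{0},I_{p})$ and $\sum_{g}Z_{g}Z_{g}^{\prime}\xrightarrow{p}I_{p}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{joint}:} Fix $t\in\mathbb{R}^{p}$ and a real $p\times p$ matrix $H$. Let $Q(x)=\ii x^{\prime}Hx-(t^{\prime}x)^{2}/2$, and define $R$ by
\[
\exp(\ii t^{\prime}x+\ii x^{\prime}Hx)=1+\ii t^{\prime}x+Q(x)+R(x).
\]
Taylor's theorem gives $R(x)=O(\Vert x\Vert^{3})$ on $\Vert x\Vert\leq1$. The left side is bounded, so $R(x)=O(\Vert x\Vert^{2})$ on $\Vert x\Vert\geq1$. Hence there is a constant $K$ with $|R(x)|\leq K\Vert x\Vert^{3}$ and $|Q(x)|+|R(x)|\leq K\Vert x\Vert^{2}$ for all $x$.

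Put $a_{g}=EQ(Z_{g})+ER(Z_{g})$, so that $1+a_{g}=E\exp(\ii t^{\prime}Z_{g}+\ii Z_{g}^{\prime}HZ_{g})$. We have $\sum_{g}E\Vert Z_{g}\Vert^{2}=p$ and $\max_{g}E\Vert Z_{g}\Vert^{2}\leq\varepsilon^{2}+L_{n}(\varepsilon)$. Therefore
\[
\sum_{g}E|R(Z_{g})|\leq K\big(p\varepsilon+L_{n}(\varepsilon)\big),\qquad
\sum_{g}|a_{g}|^{2}\leq K^{2}p\big(\varepsilon^{2}+L_{n}(\varepsilon)\big).
\]
These bounds hold for every $\varepsilon>0$, so both sums tend to zero. In particular $\sum_{g}a_{g}\rightarrow\ii\tr H-\Vert t\Vert^{2}/2$.

From $|1+a_{g}|\leq1$ we get $\operatorname{Re}a_{g}\leq0$, and so $|e^{a_{g}}|\leq1$ and $|e^{a_{g}}-1-a_{g}|\leq|a_{g}|^{2}/2$. Exchanging one factor at a time,
\[
\Big|\prod_{g}(1+a_{g})-\prod_{g}e^{a_{g}}\Big|\leq\frac{1}{2}\sum_{g}|a_{g}|^{2}\rightarrow0.
\]
By independence, the first product is the characteristic function of $(\sum_{g}Z_{g},\sum_{g}Z_{g}Z_{g}^{\prime})$ at $(t,H)$. Its limit $\exp(\ii\tr H-\Vert t\Vert^{2}/2)$ is the characteristic function of a standard normal vector paired with the constant $I_{p}$. L\'{e}vy's continuity theorem gives both conclusions.\qquad$\blacksquare$

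\bigskip

The last lemma serves for studentization. Continuity of the square root is not enough for this purpose, because the eigenvalues of $\Omega_{n}$ may grow at different rates.

\begin{lemma}
\label{root} Let $A$ and $B$ be positive definite $p\times p$ matrices, and put $V=A^{-1/2}BA^{-1/2}$ and $T=A^{-1/2}B^{1/2}$. Then
\[
\Vert T-I_{p}\Vert^{2}\leq\tr V-2p(\det V)^{1/(2p)}+p.
\]
The right side is a continuous function of $V$ which vanishes at $V=I_{p}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{root}:} We have $TT^{\prime}=V$. The eigenvalues of $T$ are positive, since $T$ is similar to $A^{-1/4}B^{1/2}A^{-1/4}$. The arithmetic--geometric mean inequality thus gives $\tr T\geq p(\det T)^{1/p}=p(\det V)^{1/(2p)}$. Insert this in
\[
\Vert T-I_{p}\Vert^{2}\leq\tr\big((T-I_{p})(T-I_{p})^{\prime}\big)=\tr V-2\tr T+p.\qquad\blacksquare
\]

\bigskip

\noindent\textbf{Proof of Theorem \ref{wlln}:} This is the usual truncation argument, with Lemma \ref{excess} supplying the bounds. For $b>0$ let $Y_{g}=bS_{g}/\max(b,\Vert S_{g}\Vert)$. Then $\Vert Y_{g}\Vert^{2}\leq b\Vert S_{g}\Vert$ and $\Vert S_{g}-Y_{g}\Vert=(\Vert S_{g}\Vert-b)_{+}$. Center $Y_{g}$ and $S_{g}-Y_{g}$, and use independence for the former:
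\[
E\Big\Vert\sum_{g}S_{g}\Big\Vert\leq\Big(\sum_{g}E\Vert Y_{g}\Vert^{2}\Big)^{1/2}+2\sum_{g}E\Vert S_{g}-Y_{g}\Vert\leq\big(bn\tau_{1}(0)\big)^{1/2}+2n\tau_{1}(b/m_{n}).
\]
With $b=(nm_{n})^{1/2}$ the right side is $o(n)$, by Assumption \ref{A1} and (\ref{tau}).\qquad$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{clt}:} Let $s_{n}=(n\lambda_{n})^{1/2}$ and $Z_{g}=(n\Omega_{n})^{-1/2}S_{g}$. The statistic in the theorem is $\sum_{g}Z_{g}$. The $Z_{g}$ are independent and centered, with $\sum_{g}E(Z_{g}Z_{g}^{\prime})=I_{p}$ and $\Vert Z_{g}\Vert\leq\Vert S_{g}\Vert/s_{n}$.

Let $\varepsilon>0$. If $x>2\varepsilon$ then $x-\varepsilon$ exceeds both $x/2$ and $\varepsilon$, so $x^{2}\leq4\varepsilon^{2-r}(x-\varepsilon)^{r}$. By Lemma \ref{excess} and the first part of (\ref{size}),
\begin{equation}
L_{n}(2\varepsilon)\leq\frac{4\varepsilon^{2-r}}{s_{n}^{r}}\sum_{g}E\big(\Vert S_{g}\Vert-\varepsilon s_{n}\big)_{+}^{r}\leq4\varepsilon^{2-r}C^{r/2}\,\tau_{r}\Big(\frac{\varepsilon s_{n}}{m_{n}}\Big). \label{main}
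\end{equation}
The second part of (\ref{size}) says that $s_{n}/m_{n}\rightarrow\infty$, so the right side tends to zero by (\ref{tau}). The Lindeberg--Feller theorem (Lemma \ref{joint}) finishes the proof.\qquad$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{cov}:} Here $\Omega_{n}^{-1/2}\widetilde{\Omega}_{n}\Omega_{n}^{-1/2}=\sum_{g}Z_{g}Z_{g}^{\prime}$, which tends to $I_{p}$ in probability by (\ref{main}) and Lemma \ref{joint}. Lemma \ref{root} then gives $T_{n}=\Omega_{n}^{-1/2}\widetilde{\Omega}_{n}^{1/2}\xrightarrow{p}I_{p}$. The studentized mean is $T_{n}^{-1}\sum_{g}Z_{g}$, so Theorem \ref{clt} and Slutsky's theorem apply.\qquad$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{cov2}:} Put $W=\sum_{g}Z_{g}$, $D=\sum_{g}(n_{g}-\nu_{n})Z_{g}$ and $u=(n\Omega_{n})^{-1/2}\mu$. Substituting $\widetilde{X}_{g}=S_{g}+n_{g}\mu$ and $\overline{X}_{n}=\mu+n^{-1}\sum_{g}S_{g}$ yields
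\[
\Omega_{n}^{-1/2}\widehat{\Omega}_{n}\Omega_{n}^{-1/2}=\sum_{g}Z_{g}Z_{g}^{\prime}+uD^{\prime}+Du^{\prime}-\frac{\nu_{n}}{n}WW^{\prime}.
\]
The first term tends to $I_{p}$ in probability as before. Both $n_{g}$ and $\nu_{n}$ lie in $[0,m_{n}]$, so $E\Vert D\Vert^{2}\leq pm_{n}^{2}$. Since $\Vert u\Vert\leq c/s_{n}$, the next two terms are $O_{p}(m_{n}/s_{n})=o_{p}(1)$.

For the last term, $\tau_{2}(0)$ is finite and Lemma \ref{excess} gives $s_{n}^{2}\leq\sum_{g}E\Vert S_{g}\Vert^{2}\leq n^{2}\tau_{2}(0)$. Hence $\nu_{n}/n\leq m_{n}/n=O(m_{n}/s_{n})\rightarrow0$, while $E\Vert W\Vert^{2}=p$. This proves the first conclusion. The second follows from Lemma \ref{root} and Slutsky's theorem, now with $T_{n}=\Omega_{n}^{-1/2}\widehat{\Omega}_{n}^{1/2}$.\qquad$\blacksquare$

\section*{References}

\begingroup
\small\singlespacing
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

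\item Carter, A. V., K. T. Schnepel and D. G. Steigerwald (2017). Asymptotic behavior of a $t$-test robust to cluster heterogeneity. \textit{Review of Economics and Statistics} 99, 698--709.

\item Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \textit{Journal of Econometrics} 212, 393--412.

\item Etemadi, N. (2006). Convergence of weighted averages of random variables revisited. \textit{Proceedings of the American Mathematical Society} 134, 2739--2744.

\item Feller, W. (1971). \textit{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\item Hansen, B. E. and S. Lee (2019). Asymptotic theory for clustered samples. \textit{Journal of Econometrics} 210, 268--290. Numbering follows arXiv:1902.01497.

\item Hansen, C. B. (2007). Asymptotic properties of a robust variance matrix estimator for panel data when $T$ is large. \textit{Journal of Econometrics} 141, 597--620.

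\item Klenke, A. (2014). \textit{Probability Theory: A Comprehensive Course}, 2nd ed. Springer.

\item Li, X., S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

\item Logan, B. F., C. L. Mallows, S. O. Rice and L. A. Shepp (1973). Limit distributions of self-normalized sums. \textit{Annals of Probability} 1, 788--809.

\item Meilijson, I. and A. N\'{a}das (1979). Convex majorization with an application to the length of critical paths. \textit{Journal of Applied Probability} 16, 671--677.

\item Raikov, D. A. (1938). On a connection between the central limit law of probability theory and the law of large numbers (in Russian). \textit{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 2, 323--338.

\item Tsyawo, E. S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.

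\item Vu, H. T. V., R. A. Maller and M. J. Klass (1996). On the Studentisation of random vectors. \textit{Journal of Multivariate Analysis} 57, 142--155.

\item White, H. (1984). \textit{Asymptotic Theory for Econometricians}. Academic Press.

\item Yap, L. (2024). Asymptotic theory for two-way clustering. arXiv:2301.03805.

\item Zhao, A., P. Ding and F. Li (2026). Two-stage least squares with clustered data under the local average treatment effect framework. arXiv:2601.13507.

\end{list}
\endgroup

\end{document}
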